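# The Power of Preemption for Scheduling Orders on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** On unrelated parallel machines, forbidding preemption increases the optimal makespan by a factor of at most 4, and this is tight. We ask whether the same factor suffices for the sum of weighted completion times of orders, or even for all jobs at once. It does not: the ratio can be strictly larger than 4 with only two orders, and it can exceed 4.02 with machine-dependent release dates. On the other hand, we prove that every preemptive schedule can be replaced by a nonpreemptive one in which no completion time grows by more than a factor of 27/5, or 32/5 with release dates. This bounds the power of preemption for all monotone homogeneous objectives. The proof rests on a new rounding theorem for assignments with deadlines. It is topological and does not give a polynomial algorithm. For related machines with eligibility constraints and no release dates, the factor is exactly 4.

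## 1 Introduction

**Problem description and basic results.** We are given a set of jobs $J$ and a set of machines $M$. Job $j$ needs $p_{ij}\in(0,\infty]$ units of time on machine $i$, and it may have a release date $r_{ij}$ there. Release dates are zero unless stated otherwise. A preemptive schedule may interrupt a job and resume it on any machine, but it never runs a job on two machines at once. An *order* is a set $L\subseteq J$ with a weight $w_L\geq0$. Its completion time $C_L$ is the largest completion time $C_j$ of its jobs. The problem of minimizing $\sum w_LC_L$ is denoted $R||\sum w_LC_L$. With a single order it becomes $R||C_{\max}$.

The *power of preemption* of a problem is the supremum, over its instances, of the nonpreemptive optimum divided by the preemptive optimum. Correa, Skutella and Verschae [4] showed that it is exactly 4 for $R||C_{\max}$; the upper bound goes back to Lin and Vitter [12]. In the same paper they gave a 27/2-approximation algorithm for $R|r_{ij}|\sum w_LC_L$, and a $(4+\varepsilon)$-approximation algorithm for its preemptive version. Lindermayr, Liu and Megow [13] improved the latter ratio to $2+\varepsilon$.

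**Power of preemption for orders.** The two halves of [4] suggest a question that does not seem to have been studied: what is the power of preemption for orders? It is 4 for one order. It is at most 2 when all orders are singletons [18] (see also [17]). One may therefore expect the makespan to be the worst case.

There is a stronger form of this expectation. Let the *simultaneous power of preemption* $\rho^*$ be the infimum of the numbers $\rho$ with the following property: for every preemptive schedule, with completion times $d_j$, some nonpreemptive schedule has $C_j\le\rho d_j$ for all $j$. Then $\rho^*$ bounds the power of preemption for every monotone, positively homogeneous function of the completion times. This includes $\sum w_LC_L$ and all weighted $\ell_p$-norms. For the objective $\max_j w_jC_j$, the power of preemption equals $\rho^*$.

Standard doubling arguments [8,13], applied to the makespan theorem, give $\rho^*\le16$ and a bound of $4e\approx10.87$ for orders. We know of no better published bounds, and of no lower bound above 4.

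**Relation to other rounding problems.** The theorem of Shmoys and Tardos [16] controls one load on each machine. To bound $\rho^*$ we must control, for every $t$, the load of the jobs with $d_j\le t$. When job sizes do not depend on the machine, the unsplittable flow technique of Dinitz, Garg and Goemans [6] does this with an additive error of one job.

For unrelated machines, Bansal, Rohwedder and Svensson [2] conjectured that all prefix loads can be preserved up to a constant times the largest processing time. Liu and Reis [14] proposed the constant 1, which was refuted by Muffatti (see [3]). Our rounding also has a multiplicative error, so it does not bear on the conjecture of [2].

For jobs with arbitrary time windows, Devanur and Kulkarni [5] eliminate migration using speed 16. Karakostas and Kolliopoulos [10] bound the throughput that is lost without extra speed.

**Our Contribution.** We show that the makespan is not the worst case, and that no monotone homogeneous objective is much worse. The following bounds hold both for the power of preemption for orders and for $\rho^*$.

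| Setting | Lower bound | Upper bound |
|---|---|---|
| Unrelated machines | $>4$ (Theorem 3) | $27/5$ (Theorem 2) |
| Unrelated machines, release dates $r_{ij}$ | $>4.02$ (Theorem 4) | $32/5$ (Theorem 2) |
| Restricted related machines, $p_{ij}\in\{p_j/s_i,\infty\}$ | $4$ | $4$ (Theorem 5) |

The lower bounds in the first two rows use two disjoint orders. The margin above 4 in the first row is minuscule, and we do not determine the exact value in either row. For the makespan, the first and third settings both have power of preemption 4. Orders separate them.

The upper bounds for unrelated machines combine a greedy rule on each machine with a parity argument. The latter is a version of the topological Hall theorem of Aharoni and Haxell [1] and Meshulam [15], and we verify its hypothesis by a matching in the sense of Forman's discrete Morse theory [7]. Haxell and Szabó [9] used topological Hall theorems for max-min allocation. The new ingredients here are the greedy rule and the family of sets that it preserves. We prove everything we need, so no topological background is required.

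## 2 A Rounding Technique for Deadlines

Consider a preemptive schedule with completion times $d_j$, which we call *deadlines*. Let $x_{ij}\geq 0$ be the fraction of job $j$ processed on machine $i$. Omitting pairs with $p_{ij}=\infty$, we have

$$\sum_{i\in M}x_{ij}=1\qquad\text{for all }j\in J,\tag{1}$$

$$\sum_{i\in M}p_{ij}x_{ij}\le d_j\qquad\text{for all }j\in J,\tag{2}$$

$$\sum_{j:\,d_j\le t}p_{ij}x_{ij}\le t\qquad\text{for all }i\in M,\ t>0.\tag{3}$$

The main result of this section is the following.

**Theorem 1.** *Let $x\ge0$ satisfy (1) and (2). There is an assignment $\hat x_{ij}\in\{0,1\}$ satisfying (1), with $\hat x_{ij}=0$ whenever $x_{ij}=0$, such that*

$$\sum_{j:\,d_j\le t}p_{ij}\hat x_{ij}\le\frac{14}{5}\sum_{j:\,d_j\le t}p_{ij}x_{ij}+\frac{13}{5}\,t\qquad\text{for all }i\in M,\ t>0.$$

It suffices to prove this for $t$ in the finite set $T=\{d_j:j\in J\}$.

**Budgets and priorities.** As in [4,12], we first discard processing times that are too large. Let $E$ be the set of pairs $e=(i,j)$ with $x_{ij}>0$ and $p_{ij}<2d_j$. We call them *edges*, and write $p_e=p_{ij}$ and $d_e=d_j$. Each edge has a *budget* and a *priority*,

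$$b_e=\frac{14}{5}\,p_{ij}x_{ij},\qquad \theta_e=\frac1{p_e}-\frac1{2d_e}>0.$$

The discarded pairs have $1-p_{ij}/(2d_j)\le0$. Hence (1) and (2) give, for every job $j$,

$$\sum_{e\text{ edge of }j}b_e\theta_e\ \ge\ \frac{14}{5}\sum_{i\in M}x_{ij}\Big(1-\frac{p_{ij}}{2d_j}\Big)\ \ge\ \frac75.\tag{4}$$

A machine will accept an edge only if it has enough room, and edges of lower priority will need more room. Let $h=13/5$. The room required at time $t$ for priority $\theta\geq0$ is

$$\varphi(\theta,t)=\Big(\frac\theta2+\frac1{ht}\Big)^{-1}.$$

This function decreases in $\theta$ from $ht$ to 0, and it increases in $t$. Since $-\partial\varphi/\partial\theta=\varphi^2/2$, we also have that

$$\varphi(\theta',t)-\varphi(\theta,t)\ \text{ is nondecreasing in }t\text{ whenever }\theta'\le\theta.\tag{5}$$

For an edge $e$, put $z_e=\varphi(\theta_e,d_e)$, and let $\lambda_e(\theta)$ be the length of the interval

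$$[z_e-p_e,\,z_e]\cap[0,\,\varphi(\theta,d_e)].$$

Informally, $\lambda_e(\theta)$ limits how much $e$ can take from the budgets of edges with priority at least $\theta$.

**Lemma 1.** *For every edge $e$ the following hold.*

*(i) We have $0\le\lambda_e(\theta)\le p_e$. Moreover, $\lambda_e(\theta)=p_e$ for $\theta\le\theta_e$, and $\lambda_e(\theta)=0$ for large $\theta$.*

*(ii) If $\theta>\theta_e$ and $t\ge d_e$, then $p_e-\lambda_e(\theta)\le\varphi(\theta_e,t)-\varphi(\theta,t)$.*

*(iii) $\int_0^\infty\lambda_e(\theta)\,d\theta\le7/5$.*

*Proof.* Let $u=p_e/(2d_e)\in(0,1)$. Then $p_e/z_e=(1-u)/2+10u/13<1$. So $z_e-p_e>0$, and (i) follows. For $\theta>\theta_e$ we have $p_e-\lambda_e(\theta)\le z_e-\varphi(\theta,d_e)$, and (5) gives (ii).

For $0<z\le z_e$, the inequality $\varphi(\theta,d_e)\ge z$ holds exactly when $\theta\le2/z-2/(hd_e)$. Changing the order of integration,

$$\int_0^\infty\lambda_e(\theta)\,d\theta=\int_{z_e-p_e}^{z_e}\Big(\frac2z-\frac2{hd_e}\Big)dz=-2\ln\Big(\frac12-\frac{7u}{26}\Big)-\frac{20u}{13}.$$

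The last expression is convex in $u$. It equals $2\ln2<1.387$ at $u=0$, and $2\ln(13/3)-20/13<1.395$ at $u=1$. □

**Admissible sets.** For $S\subseteq J$, let $E(S)$ be the set of edges of the jobs in $S$. For $A\subseteq E$, let $A_{it}$ be the set of edges of $A$ that lie on machine $i$ and have deadline at most $t$. We write $p(A)$ and $b(A)$ for total processing time and total budget.

A set $A\subseteq E(S)$ is *$S$-admissible* if, for all $i\in M$, $t\in T$ and $\theta>0$,

$$\sum_{e\in A_{it}}\big(p_e-\lambda_e(\theta)\big)\ \le\sum_{e\in E(S)_{it}:\ \theta_e<\theta}b_e\ +\ ht-\varphi(\theta,t).\tag{6}$$

Such a set may contain several edges of the same job. The empty set is $S$-admissible, and so is every subset of an $S$-admissible set. An $S$-admissible set is also $S'$-admissible for all $S'\supseteq S$.

Letting $\theta\to\infty$ in (6) gives $p(A_{it})\le b(E_{it})+ht$. Thus Theorem 1 follows once we find a $J$-admissible set with exactly one edge of each job.

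**The greedy rule.** Number the edges $1,\dots,|E|$ by increasing machine index, and within each machine by nondecreasing deadline. Fix $S$. For $A\subseteq E(S)$, the *room* on machine $i$ at time $t$ is

$$F(A,i,t)=b\big(E(S)_{it}\big)+ht-p(A_{it}).$$

We write $A+v$ and $A-v$ for $A\cup\{v\}$ and $A\setminus\{v\}$.

Algorithm: Scan of $A$ on machine $i$

Set $t_0=0$. For $\ell=1,2,\dots$ do the following.

1. If no edge of $E(S)$ on $i$ has deadline larger than $t_{\ell-1}$, stop and call $i$ *saturated*.
2. Otherwise let $v_\ell$ be such an edge of largest priority, breaking ties by number.
3. If $F(A-v_\ell,i,t)\ge\varphi(\theta_{v_\ell},t)$ for all $t\in T$ with $t\ge d_{v_\ell}$, stop and return $v_\ell$.
4. Otherwise let $t_\ell$ be the smallest such $t$ at which the inequality fails.

The scan terminates because $t_\ell>t_{\ell-1}$. If some machine is not saturated, we define the *pivot* $\pi(A)$ to be the edge returned on the first such machine. The pivot may belong to $A$.

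**Lemma 2.** *Let $A$ be $S$-admissible, and suppose that its scan on $i$ has defined $t_0,\dots,t_\ell$. Let $\theta>0$ exceed the priority of every edge of $E(S)$ on $i$ whose deadline is larger than $t_\ell$. Then*

$$\sum_{e\in E(S)\text{ on }i:\ \theta_e\ge\theta}b_e\ \le\sum_{e\in A_{it_\ell}}\lambda_e(\theta).$$

*Proof.* We may assume that some edge of $E(S)$ on $i$ has priority at least $\theta$. Then $\ell\ge1$ and $\theta_{v_1}\ge\theta$. Let $k\le\ell$ be the last index with $\theta_{v_k}\ge\theta$, and put $t=t_k$.

Every edge of $E(S)$ on $i$ with priority at least $\theta$ has deadline at most $t$. This follows from the choice of $v_{k+1}$ if $k<\ell$, and from the hypothesis if $k=\ell$. By Step 4,

$$F(A,i,t)\le F(A-v_k,i,t)<\varphi(\theta_{v_k},t)\le\varphi(\theta,t).$$

In other words, $p(A_{it})>b(E(S)_{it})+ht-\varphi(\theta,t)$. Subtracting (6), we obtain

$$\sum_{e\in A_{it}}\lambda_e(\theta)>\sum_{e\in E(S)_{it}:\ \theta_e\ge\theta}b_e .$$

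Since $t\le t_\ell$, the claim follows. □

**Lemma 3.** *Let $A$ be $S$-admissible with $|A|<|S|$. Then:*

*(i) the pivot $v=\pi(A)$ exists;*

*(ii) the set $A+v$ is $S$-admissible;*

*(iii) if $B\subseteq A+v$ contains every edge of $A$ with a smaller number than $v$, then $\pi(B)=v$.*

*Proof.* (i) Suppose that all machines are saturated. Then Lemma 2 applies on every machine for every $\theta>0$. We integrate over $\theta$ and sum over the machines. Using (4) and Lemma 1(iii), we get

$$\frac75|S|\le\sum_{e\in E(S)}b_e\theta_e\le\sum_{e\in A}\int_0^\infty\lambda_e(\theta)\,d\theta\le\frac75|A|,$$

a contradiction.

(ii) Assume $v\notin A$, and let $v=v_{\ell+1}$ be returned on machine $i$. By Lemma 1(i), adding $v$ affects (6) only on machine $i$, and only for $t\ge d_v$ and $\theta>\theta_v$. Fix such $t$ and $\theta$. Step 3 gives

$$p(A_{it})\le b\big(E(S)_{it}\big)+ht-\varphi(\theta_v,t).$$

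Lemma 2 applies by the choice of $v$, and $t>t_\ell$. Subtracting its inequality yields

$$\sum_{e\in A_{it}}\big(p_e-\lambda_e(\theta)\big)\le\sum_{e\in E(S)_{it}:\ \theta_e<\theta}b_e+ht-\varphi(\theta_v,t).$$

Adding the inequality of Lemma 1(ii) for $v$ gives (6) for $A+v$.

(iii) Again let $v=v_{\ell+1}$ be returned on machine $i$. The sets $A$ and $B$ agree on all earlier machines, so these are saturated for $B$. They also agree on the edges of $i$ with deadline at most $t_\ell$. Each $t_k$ is a *first* time of failure, so the first $\ell$ rounds of the scan depend only on these edges. The scan of $B$ therefore reaches $v$. It returns $v$, because $B-v\subseteq A-v$. □

**From pivots to an assignment.** A *$k$-chain of $S$* is a formal sum, modulo 2, of $S$-admissible sets with $k$ edges. Define $\partial A=\sum_{e\in A}(A-e)$ and extend linearly. Then $\partial\partial=0$.

**Lemma 4.** *Let $c$ be a $k$-chain of $S$ with $k<|S|$ and $\partial c=0$. Then $c=\partial c'$ for some $(k+1)$-chain $c'$ of $S$.*

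*Proof.* Every $S$-admissible set $A$ with at most $k$ edges has a pivot. Call $A$ *open* if $\pi(A)\notin A$, and *closed* otherwise. Let its *rank* be the sum of the numbers of its edges. We use the following fact.

($*$) If $A$ is open, $u\in A$, and $A'=A+\pi(A)-u$ is open, then $A'$ has larger rank than $A$.

Indeed, if $u$ had a larger number than $\pi(A)$, Lemma 3(iii) would give $\pi(A')=\pi(A)\in A'$.

While $c$ contains an open set, choose one of least rank, say $A$, and add $\partial(A+\pi(A))$ to $c$. By Lemma 3(ii), this is the boundary of a $(k+1)$-chain of $S$. The step removes $A$, and by ($*$) any open set that it introduces has larger rank. So the process ends, with a chain $\tilde c$ that consists of closed sets and satisfies $\partial\tilde c=0$. It remains to show that $\tilde c=0$.

Suppose not. Choose $A$ in $\tilde c$ so that $A-\pi(A)$ has least rank, and let $v=\pi(A)$. Since $\partial\tilde c=0$, the chain $\tilde c$ contains another set $B=A-v+u$, with $u\notin A$. Let $v'=\pi(B)$. By Lemma 3(iii), the sets $A-v$ and $B-v'$ are open, with pivots $v$ and $v'$.

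If $u=v'$, these two sets coincide, and then $u=v'=v\in A$, which is impossible. Hence $u\in B-v'$ and $A-v=(B-v')+v'-u$. By ($*$), the set $A-v$ has larger rank than $B-v'$. This contradicts the choice of $A$. □

*Proof of Theorem 1.* We construct an $|S|$-chain $c_S$ of $S$ for every $S\subseteq J$, such that

$$\partial c_S=\sum_{j\in S}c_{S-j}.\tag{7}$$

Let $c_\emptyset$ consist of the empty set. For $S\ne\emptyset$, the right-hand side of (7) is an $(|S|-1)$-chain of $S$. Its boundary vanishes, since each $c_{S-j-j'}$ appears in it twice. So Lemma 4 provides $c_S$.

Call a set of edges an *assignment of $S$* if it consists of exactly one edge of each job of $S$. Let $n_S$ be the number of assignments of $S$ in $c_S$, modulo 2. Fix $j\in S$ and count the assignments of $S-j$ on both sides of (7).

On the right only $c_{S-j}$ contributes, so the count is $n_{S-j}$. On the left, a set in $c_S$ contributes once if it is an assignment of $S$. Otherwise it contributes twice or not at all. Hence $n_S=n_{S-j}$.

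It follows that $n_J=n_\emptyset=1$, so some assignment of $J$ is $J$-admissible. □

**Theorem 2.** *For every preemptive schedule on unrelated machines, with completion times $d_j$, there is a nonpreemptive schedule with $C_j\le\frac{27}{5}d_j$ for all jobs $j$. With release dates $r_{ij}$, the same holds with the factor $\frac{32}{5}$.*

*Proof.* Apply Theorem 1, and sequence the jobs on each machine by nondecreasing deadline. Let $P_j$ be the total processing time of $j$ and of the jobs before it on its machine. By (3), we have $P_j\le\frac{27}{5}d_j$. Without release dates we can take $C_j=P_j$.

With release dates, let $j$ complete at time $d_j+P_j$. Jobs do not overlap, because their deadlines are nondecreasing. If $j$ is assigned to $i$, then $x_{ij}>0$, so $r_{ij}\le d_j$. Since $j$ starts no earlier than $d_j$, its release date is respected. □

## 3 Power of Preemption for $R||\sum w_LC_L$

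We now show that the factor 4 is not enough. We first restate the iterative construction of [4] in a modular form. We then insert one new step, which carries the iteration past its fixed point.

Every job $j$ in our instances has a deadline $d_j$, and all unspecified processing times are infinite. A *fluid schedule* gives each job $j$ a piecewise constant processing rate on each machine $i$, supported on $[r_{ij},d_j]$. At any time, the rates of each job sum to at most 1, and so do the rates on each machine. Every job must receive enough processing to be completed.

Lawler and Labetoulle [11] showed that a nonnegative machine-by-job matrix of times, with all row and column sums at most $\Delta$, can be realized preemptively in time $\Delta$. We apply this to each interval on which the rates are constant. Thus a fluid schedule yields a preemptive schedule that meets all deadlines.

Fix $\rho>0$. A nonpreemptive schedule is *timely* if $C_j\le\rho d_j$ for all $j$. A *gadget* is an instance with a distinguished machine, its *port*. It must have a fluid schedule in which the total rate on the port is at most $1-\eta$ throughout $[0,1]$, for some $\eta>0$. The gadget *blocks* a number $s>0$ if no timely schedule leaves the port idle during a subinterval of $[0,\rho]$ of length $s$.

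**Base Case.** A single machine without jobs blocks every $s>\rho$.

**Iterative Procedure.** Suppose that some gadget blocks $s$. To *pad* a job $j$ with deadline $d$, add $\lceil1/\eta\rceil$ new copies of the gadget, with all times multiplied by $d$. Give $j$ processing time $sd$ on each of their ports.

A timely schedule cannot put $j$ on any of these ports. In a fluid schedule, however, $j$ can spread all of its unused rate in $[0,d]$ evenly over them. So if $j$ spends time $\tau_i$ on each of its other machines $i$, it is completed provided that

$$\sum_i\frac{\tau_i}{p_{ij}}+\frac{d-\sum_i\tau_i}{sd}\ \ge\ 1.\tag{8}$$

Now let $s>1$, and suppose that a machine has spare capacity of total amount $\tau$ within $[0,1]$. Add $n$ padded jobs with deadline 1 that share this capacity equally. By (8), each of them may have processing time $(\tau/n)\,s/(s-1+\tau/n)$ on the machine. We call these jobs *fillers*.

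In a timely schedule, all fillers run on this machine within $[0,\rho]$. Their total length tends to $\tau s/(s-1)$ as $n\to\infty$. Consider a new port that carries only fillers, with $\tau$ close to 1. It shows that

$$\text{if }s>1\text{ is blocked, then so is every }s'>\max\Big\{0,\ \rho-\frac{s}{s-1}\Big\}.\tag{9}$$

**Lemma 5.** *Consider a class of gadgets that contains the base case and is closed under step (9). Let $\sigma$ be the infimum of the numbers that they block. Then either 1 is blocked, or*

$$\sigma>1\quad\text{and}\quad4+\frac{(\sigma-2)^2}{\sigma-1}\le\rho.$$

*If 1 is blocked, then padding a single job of deadline 1 gives an instance that has a fluid schedule but no timely schedule.*

*Proof.* Every $s>\sigma$ is blocked. If $\sigma<1$, then 1 is blocked. If $\sigma=1$, apply (9) with $s$ close to 1 to see that 1 is blocked. If $\sigma>1$, let $s$ decrease to $\sigma$ in (9). This gives $\sigma+\sigma/(\sigma-1)\le\rho$, which is the stated inequality.

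For the last claim, pad the job with $s=1$ and give it no other machine. Then (8) holds, but a timely schedule has no place for the job. □

For $\rho=4-\varepsilon$, Lemma 5 recovers the lower bound of [4]. It gives an instance $I_\varepsilon$ with preemptive makespan at most 1 and nonpreemptive makespan larger than $4-\varepsilon$. For $\rho=4$, it shows that gadgets in which all deadlines equal 1 block every $s>2$. At this point (9) makes no further progress.

**Passing the fixed point.** We design a port on which a long idle interval evicts two jobs at once. The second job is much longer than the first and is due slightly later. The capacity it uses in the fluid schedule therefore comes too late to make room for the first job. The two evicted jobs then collide on another machine.

**Lemma 6.** *For $\rho=4$, there is a gadget without release dates, with all deadlines in $\{1,\,1.005\}$, that blocks $2-10^{-7}$.*

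*Proof.* Take a port $i$, a second machine $i'$, and two jobs with the following data. The columns $\tau_i$ and $\tau_{i'}$ give the time spent on each machine in the fluid schedule.

| job | $d_j$ | $p_{ij}$ | $\tau_i$ | $p_{i'j}$ | $\tau_{i'}$ |
|---|---|---|---|---|---|
| $j_1$ | 1 | 0.001 | 0.0004999 | 1.95 | 0.03 |
| $j_2$ | 1.005 | 0.021 | 0.005 | 0.5 | 0.18 |

Job $j_2$ runs on $i$ at rate 1 during $[1,1.005]$. The other three amounts are spread evenly over $[0,1]$. Add fillers on $i$ with $\tau=1-0.0004999-\eta$, and fillers on $i'$ with $\tau=0.79$. Pad $j_1$, $j_2$ and the fillers using a gadget that blocks some $s>2$ and has all deadlines equal to 1.

At $s=2$, the left-hand side of (8) for $j_1$ and for $j_2$ is

$$0.4999+\frac{0.03}{1.95}+\frac{0.9695001}{2}>1.00003\qquad\text{and}\qquad\frac{0.005}{0.021}+\frac{0.18}{0.5}+\frac{0.82}{2.01}>1.006 .$$

So (8) holds for both jobs when $s$ is close to 2. As $s\to2$, $\eta\to0$ and $n\to\infty$, the total length of the fillers tends to $1.9990002$ on $i$ and to $1.58$ on $i'$. Fix the parameters so that (8) holds and these lengths exceed $1.9990001$ and $1.575$.

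Suppose that a timely schedule leaves $i$ idle during a subinterval of $[0,4]$ of length $1.9999999$. This interval and the fillers on $i$ occupy more than $3.999$ units of $[0,4]$. Hence $j_1$ cannot complete on $i$ by time 4, and $j_2$ cannot complete on $i$ by time $4.02$.

Both jobs therefore run on $i'$. Its load then exceeds $1.95+0.5+1.575=4.025$. But all of its jobs must complete by time $4.02$, a contradiction. □

**Theorem 3.** *The power of preemption for $R||\sum w_LC_L$ is strictly larger than 4, even with two disjoint orders of unit weight. In particular, $\rho^*>4$.*

*Proof.* Let $\rho=4$ and $D=1.005$. Consider the gadgets without release dates whose deadlines lie in $\{1,D\}$. By Lemma 6 we have $\sigma<2$, so the second alternative of Lemma 5 fails. Hence there is an instance, with deadlines in $\{1,D\}$, that has a fluid schedule but no timely schedule.

There are only finitely many nonpreemptive schedules without idle time. So there is a $\delta>0$ such that every nonpreemptive schedule has a job with $C_j\ge4d_j+\delta$.

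On new machines, add a copy of $I_\varepsilon$, and a second copy with all times multiplied by $D$. Let one order consist of the jobs with deadline 1, and the other of the jobs with deadline $D$. The preemptive optimum is at most $1+D$.

In a nonpreemptive schedule, each order completes no earlier than $4-\varepsilon$ times its deadline. One of them completes at least $\delta$ later than that. The cost is thus at least $(4-\varepsilon)(1+D)+\delta$, which exceeds $4(1+D)$ for small $\varepsilon$. □

## 4 Power of Preemption for $R|r_{ij}|\sum w_LC_L$

Release dates allow a larger margin, because a short urgent job can force a machine to remain idle at the start.

In this section $\rho=4.023$, and there are two kinds of jobs. *Pins* have deadline $0.06$, and all other jobs have deadline 1. We now call a nonpreemptive schedule timely if every pin completes before time $1/4$ and every other job completes by time $\rho$. Only jobs with deadline 1 are padded, so no gadget is rescaled. Step (9) and Lemma 5 remain valid with the same proofs.

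**Lemma 7.** *If $s\ge3/2$ is blocked, then so is every $s'\ge1/4$ with*

$$s'>\rho-0.0599-\frac{s}{s-1}+\frac1{16s-4}.$$

*Proof.* Let $r=0.0599$ and $\tau=(s-1)/(4s-1)$, so that $1/10\le\tau<1/4$. For small $\eta>0$, take a new port with the following jobs.

- A pin with release date $r$ and length $0.0001\eta$. It runs at rate $\eta$ during $[r,0.06]$.
- A padded job $j$ of length $1/4$, released at time 0. It runs at rate $1-2\eta$ from time 0 until it has received $\tau$ units. Then (8) holds with equality.
- Fillers with release date $r$ on the port. They use the rate $1-2\eta$ during the remainder of $[0,1]$.

As $\eta\to0$ and $n\to\infty$, the total length of $j$ and the fillers tends to

$$\frac14+(1-\tau)\frac{s}{s-1}=\frac{s}{s-1}-\frac1{16s-4}.$$

In a timely schedule the pin runs within $[r,1/4)$. Any interval of length at least $1/4$ that starts in $[0,r)$ contains this window. So neither $j$ nor an idle interval of length $s'$ can start before $r$. The fillers cannot start before $r$ either. Thus $j$, the fillers and the idle interval would all have to fit into $[r,\rho]$, which is impossible for small $\eta$ and large $n$. □

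**Theorem 4.** *The power of preemption for $R|r_{ij}|\sum w_LC_L$ is larger than $4.02$, even with two disjoint orders.*

*Proof.* Suppose that 1 is not blocked. By Lemma 5, we have $\sigma>1$ and $(\sigma-2)^2/(\sigma-1)\le0.023$. This implies $\sigma\ge1.85$. Letting $s$ decrease to $\sigma$ in Lemma 7 gives

$$0.0369+\frac{(\sigma-2)^2}{\sigma-1}\le\frac1{16\sigma-4}.$$

If $\sigma\ge1.95$, the right-hand side is at most $1/27.2<0.0369$. If $1.85\le\sigma<1.95$, the left-hand side is at least $0.0394$, while the right-hand side is at most $1/25.6<0.0391$. Both cases are contradictory. Hence some instance has a fluid schedule but no timely schedule.

On new machines, add a copy of $I_\varepsilon$, and a second copy with all times multiplied by $0.06$. Let $L_1$ consist of the jobs with deadline $0.06$ and have weight $2.3$. Let $L_2$ consist of the remaining jobs and have weight 1. The preemptive optimum is at most $1.138$.

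A nonpreemptive schedule has $C_{L_1}\ge1/4$ or $C_{L_2}>4.023$. In the first case its cost is at least $0.575+(4-\varepsilon)$. In the second case its cost is at least $0.138(4-\varepsilon)+4.023$. Either way the cost is at least $4.575-\varepsilon$. This exceeds $4.02\cdot1.138=4.57476$ for small $\varepsilon$. □

## 5 Further Results

We finish with a class of instances for which the factor 4 does hold for all jobs at once. Machines are *restricted related* if $p_{ij}\in\{p_j/s_i,\infty\}$ for some job sizes $p_j$ and machine speeds $s_i$. The rounding below is the alternating cycle argument of Dinitz, Garg and Goemans [6], specialized to our setting.

**Theorem 5.** *On restricted related machines without release dates, every preemptive schedule, with completion times $d_j$, can be converted in polynomial time into a nonpreemptive schedule with $C_j\le4d_j$ for all $j$. The factor 4 is best possible, even for the makespan.*

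*Proof.* In $I_\varepsilon$, the pairs with finite processing time form a tree on the jobs and machines. On a tree, the equations $p_{ij}=p_j/s_i$ can be solved outwards from a root. So $I_\varepsilon$ is a restricted related instance, which gives the lower bound.

For the upper bound, let $x$ satisfy (1)–(3). By (2), at most half of job $j$ is assigned to machines with $p_{ij}>2d_j$. Set these variables to zero and rescale, as in [4,12]. This gives $y\le2x$ satisfying (1).

Index the jobs by nondecreasing deadline. A *prefix* of machine $i$ is a set $\{(i,1),\dots,(i,k)\}$, and its load is $\sum_{j\le k}p_{ij}y_{ij}$. Initially this load is at most $2d_k$. Call a pair *fractional* if $0<y_{ij}<1$. While fractional pairs exist, perform one of the following steps.

1. If some machine has exactly one fractional pair, assign the job of that pair entirely to this machine.
2. Otherwise, on each machine that has fractional pairs, mark the first two. Walk along fractional pairs, never returning along the pair just used, and always leaving a machine along a marked pair. This is possible because a job with one fractional pair has at least two. The walk eventually closes a cycle. On this cycle, increase $y_{ij}$ by $\varepsilon/p_j$ when moving from job $j$ to machine $i$, and decrease it by $\varepsilon/p_j$ when moving from $i$ to $j$. Choose $\varepsilon$ as large as possible subject to $0\le y\le1$.

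Both steps preserve (1), change only fractional pairs, and reduce their number.

Consider a prefix of $i$ with at least two fractional pairs. Step 1 does not increase its load. In Step 2 the prefix contains both marked pairs of $i$. If the cycle visits $i$, the prefix therefore loses $\varepsilon/s_i$ and gains at most $\varepsilon/s_i$. So its load does not increase in Step 2 either.

Once the prefix contains at most one fractional pair, only that pair can still change. It adds at most $2d_k$ to the load. The final load of the prefix is thus at most $4d_k$, and sequencing each machine by index completes the proof. □

The instance of Theorem 4 is also a forest, so Theorem 5 fails in the presence of machine-dependent release dates. The instance of Theorem 3 is not restricted related, because of the cycle $i,j_1,i',j_2$ in Lemma 6.

Two questions remain open. The first is the exact value of $\rho^*$, which lies in $(4,27/5]$. The second is whether the assignment of Theorem 1 can be found in polynomial time; our proof builds a chain for every subset of jobs.

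## References

1. Aharoni, R., Haxell, P.: Hall's theorem for hypergraphs. J. Graph Theory 35, 83–88 (2000)
2. Bansal, N., Rohwedder, L., Svensson, O.: Flow time scheduling and prefix Beck-Fiala. In: Proceedings of STOC (2022). arXiv:2202.02217
3. Bérczi, K., Liu, S., Reis, V., Tarnawski, J.: Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983 (2026)
4. Correa, J.R., Skutella, M., Verschae, J.: The power of preemption on unrelated machines and applications to scheduling orders. In: APPROX and RANDOM 2009. LNCS, vol. 5687, pp. 84–97 (2009). Journal version: Math. Oper. Res. 37, 379–398 (2012)
5. Devanur, N.R., Kulkarni, J.: A unified rounding algorithm for unrelated machines scheduling problems. In: Proceedings of SPAA (2018)
6. Dinitz, Y., Garg, N., Goemans, M.X.: On the single-source unsplittable flow problem. Combinatorica 19, 17–41 (1999)
7. Forman, R.: Morse theory for cell complexes. Adv. Math. 134, 90–145 (1998)
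8. Hall, L.A., Schulz, A.S., Shmoys, D.B., Wein, J.: Scheduling to minimize average completion time: off-line and on-line approximation algorithms. Math. Oper. Res. 22, 513–544 (1997)
9. Haxell, P., Szabó, T.: Improved integrality gap in max-min allocation: or topology at the North Pole. In: Proceedings of SODA (2023)
10. Karakostas, G., Kolliopoulos, S.G.: The benefit of migration in throughput maximization on unrelated machines and under restricted assignment. arXiv:2611.27918 (2026)
11. Lawler, E.L., Labetoulle, J.: On preemptive scheduling of unrelated parallel processors by linear programming. J. ACM 25, 612–619 (1978)
12. Lin, J.-H., Vitter, J.S.: ε-approximations with minimum packing constraint violation. In: Proceedings of STOC, pp. 771–782 (1992)
13. Lindermayr, A., Liu, Z., Megow, N.: Polytope scheduling with groups: unified models and optimal guarantees. arXiv:2501.17682 (2025)
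14. Liu, S., Reis, V.: Weighted chairman assignment and flow-time scheduling. arXiv:2511.18546 (2025)
15. Meshulam, R.: The clique complex and hypergraph matching. Combinatorica 21, 89–94 (2001)
16. Shmoys, D.B., Tardos, É.: An approximation algorithm for the generalized assignment problem. Math. Program. 62, 461–474 (1993)
17. Sitters, R.: Approximability of average completion time scheduling on unrelated machines. Math. Program. 161, 135–158 (2017)
18. Skutella, M.: Convex quadratic and semidefinite programming relaxations in scheduling. J. ACM 48, 206–242 (2001)
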